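\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\usepackage{fullpage}
\usepackage{natbib}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}[1]{\mathbf{1}[#1]}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\title{A Fair-Coin Proof of the Exponential Lower Bound\\ for Linear $Q^*$ with a Constant Gap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Can an online reinforcement learning agent find a near-optimal policy quickly when the optimal $Q$-function is linear in $d$ known features and the best action always wins by a constant margin? Wang, Wang and Kakade (2021) proved that it cannot: at horizon $H$, it may need $2^{\Omega(\min\{d,H\})}$ samples.

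We give a simpler, self-contained proof of their theorem. The hard instance is a bandit with one good arm and small known payments for switching arms, stopped by a fair coin. Realizability follows from a one-line identity and the gap from a one-line estimate. Once the coins are fixed, the sample lower bound is a count of the arms tried. The proof also shows that the theorem holds when the agent knows the transition kernel.
\end{abstract}

\section{Introduction}

A basic goal in the theory of reinforcement learning (RL) is to determine which assumptions on a feature map permit learning in a large state space. Linearity of the optimal $Q$-function is not enough, even with a generative model \citep{weisz2021}. If one also assumes a constant suboptimality gap, the answer depends on how the agent accesses the environment. Polynomially many calls to a generative model suffice \citep{du2020}, while online RL can require exponentially many samples \citep{wang2021}.

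The last result is the subject of this paper. Its original proof hides an optimal action $a^*$ among exponentially many actions $a$, labelled by nearly orthogonal unit vectors $v_a$. The inner products of these vectors are built into the transition probabilities, so that $Q^*$ is a \emph{product} of two factors. This choice generates most of the work. The inner products must be shifted to become probabilities, and the rewards must cancel the shift. The hidden action, the repeated action and the state labelled $a^*$ each need their own treatment. Finally, the time at which a trajectory terminates depends both on the agent's actions and on $a^*$.

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|c|}
\hline
 & \textbf{\citet{wang2021}} & \textbf{This paper}\\ \hline
Survival probability & $\ip{v_s}{v_a}+\frac13$, or $0$ if $a\in\{s,a^*\}$ & $\frac12$\\ \hline
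Kernel depends on $a^*$? & Yes & No\\ \hline
$Q^*(s,a)$ & $\left(\ip{v_s}{v_a}+\frac13\right)\ip{v_a}{v_{a^*}}$ & $\eps(s,a)-\frac12+\frac12\ip{v_a}{v_{a^*}}$\\ \hline
Exceptions in $Q^*$ and $V^*$ & $a=s$ and $s=a^*$ & None\\ \hline
Gap & $1/24$ & $1/4$\\ \hline
\end{tabular}
\caption{The two constructions at a non-terminal state $s$. The first is as in the March 2021 version of the cited paper.}
\label{tab:compare}
\end{table}

\paragraph{Our contributions.}
We replace the product by a \emph{sum}, which removes each of these complications (Table~\ref{tab:compare}). Split the Gram matrix into the identity and a small error:
\[
\ip{v_a}{v_{a^*}}=\ind{a=a^*}+\eps(a,a^*).
\]
The left side is linear in $v_a$. We read the right side as an immediate reward plus a continuation value. For this reading, the state reached by playing $a$ should be worth $\eps(a,a^*)$, and we must arrange this without disclosing $a^*$. To do so, we pay the publicly known amount $\eps(s,a)$ for \emph{every} move from $s$ to $a$. An optimal agent moves to $a^*$ and stays there, so from state $s$ its payments total exactly $\eps(s,a^*)$.

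The dynamics then have only one task, which is to keep the agent away from the last level. A fair coin does this. Since the coin ignores both the agent and $a^*$, all its tosses can be fixed in advance, and what remains is a deterministic search for one marked action.

\paragraph{Organization.}
Section~\ref{sec:related} describes earlier work and what we take from it. Section~\ref{sec:pre} fixes the model. Section~\ref{sec:lower} contains the theorem and its entire proof, and Section~\ref{sec:discussion} records some consequences.

\section{Related work}\label{sec:related}

\paragraph{Previous hardness results.}
\citet{du2020} used nearly orthogonal vectors to prove an exponential lower bound when $Q^*$ is only approximately linear. Bandit versions appear in \citet{vanroy2019} and \citet{lattimore2020}. In those bandits, the term $\eps(a,a^*)$ is the misspecification error.

\citet{weisz2021} achieved exact realizability. From them come the ideas of hiding a single action that is optimal throughout, of making the last level exponentially uninformative, and of comparing with an environment that has no distinguished action. \citet{wang2021} obtained a constant gap by letting the probability of reaching a level decay, where \citet{weisz2021} let the values decay. We keep the skeleton of their ``leaking complete graph'': states record the previous action, trajectories leak to an absorbing state, a known penalty breaks ties at that state, and the parameter is $(1,v_{a^*})$. What is new here is the additive switching payment and the fair-coin dynamics that it permits.

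Among later works, \citet[Section~7.3.2]{foster2021} recover an exponential lower bound through the Decision-Estimation Coefficient. \citet{weisz2022} reduce the number of actions to a polynomial, using a more elaborate construction with a smaller exponent and no constant gap. The simplest earlier proof of Theorem~\ref{thm:lower} known to us is the one by the leaking complete graph.

\paragraph{Existing upper bounds.}
Realizability alone gives polynomial sample complexity in deterministic systems \citep{wen2017}. Together with a gap, it does so given a generative model \citep{du2020}, the ability to revisit states \citep{li2021}, or a low-variance or hypercontractivity condition \citep{du2019,wang2021}. We do not revisit these positive results.

\section{Preliminaries}\label{sec:pre}
We write $[m]=\{1,\dots,m\}$, and $\ind{\cdot}$ for an indicator.

\subsection{Episodic MDPs and online learning}
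We consider Markov decision processes (MDPs) with finite state and action sets $\mathcal S$ and $\mathcal A$, horizon $H$, transition kernel $P$, deterministic rewards $R_h(s,a)$ for $h\in[H]$, and a fixed initial state $s_1$. Restricting the model in this way only strengthens a lower bound. A policy $\pi$ plays $a$ in state $s$ at level $h$ with probability $\pi_h(a\mid s)$. Its expected reward from level $h$ onward is $V_h^\pi(s)$, or $Q_h^\pi(s,a)$ if the first action is fixed to be $a$. The optimal values are determined by $V^*_{H+1}=0$ and
\[
Q_h^*(s,a)=R_h(s,a)+\sum_{s'}P(s'\mid s,a)\,V^*_{h+1}(s'),\qquad V_h^*(s)=\max_a Q_h^*(s,a).
\]
A policy is \emph{$\delta$-optimal} if $V_1^\pi(s_1)\ge V_1^*(s_1)-\delta$.

\paragraph{The online RL setting.}
An algorithm plays episodes of $H$ steps, each starting at $s_1$, and then returns a policy. Its choices may depend on a random seed and on all the states and rewards seen so far. It \emph{succeeds within $K$ episodes} if it begins at most $K$ episodes and returns a $0.05$-optimal policy. Every episode costs at least one sample, so a lower bound on episodes is also one on samples.

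\subsection{Linear $Q^*$ and the gap}
The algorithm is given a feature map $\phi:\mathcal S\times\mathcal A\to\R^d$, with the following two promises.

\begin{assumption}[Realizability]\label{as:real}
Each level $h$ has a vector $\theta_h^*\in\R^d$ with $Q_h^*(s,a)=\phi(s,a)^\top\theta_h^*$ for every $s$ and $a$.
\end{assumption}

\begin{assumption}[Minimum gap]\label{as:gap}
For every $h$, $s$ and $a$, the difference $V_h^*(s)-Q_h^*(s,a)$ is either zero or at least $\Delta_{\min}$.
\end{assumption}

A constant gap is meaningful only at a fixed scale. Our instances have rewards in $[-1,1]$, $\|\phi(s,a)\|_2\le1$ and $\|\theta_h^*\|_2=\sqrt2$. Moreover, $\theta_h^*$ does not depend on $h$, and every state has a unique optimal action.

\section{Hard Instance with Fair-Coin Dynamics}\label{sec:lower}

The following is Theorem~1 of \citet{wang2021}, with explicit constants and with the kernel revealed to the algorithm.

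\begin{theorem}\label{thm:lower}
Let $\min\{d,H\}\ge6000$. For every online RL algorithm that is given the feature map and the transition kernel, there is an MDP of horizon $H$ with $d$-dimensional features, satisfying Assumptions~\ref{as:real} and~\ref{as:gap} with $\Delta_{\min}=1/4$, on which the algorithm succeeds within $2^{\min\{d,H\}/400}$ episodes with probability less than $0.1$.
\end{theorem}

A threshold on $\min\{d,H\}$ is implicit in the original theorem, and some threshold is necessary: when $d=H=1$, guessing the sign of $\theta_1^*$ succeeds with probability at least $1/2$ without any samples. The three lemmas below hold for all $d\ge2$ and $H\ge1$.

\subsection{Construction of the MDP family}

Let $m=\lfloor e^{(d-1)/400}\rfloor$. We start from a standard fact, usually quoted as a form of the Johnson--Lindenstrauss lemma \citep{jl1984}.

\begin{lemma}[Nearly orthogonal vectors]\label{lem:vectors}
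There are unit vectors $v_1,\dots,v_m\in\R^{d-1}$ with $|\ip{v_a}{v_b}|\le1/10$ whenever $a\ne b$.
\end{lemma}
\begin{proof}
Put $n=d-1$ and draw the vectors independently and uniformly from $\{\pm1/\sqrt n\}^n$. For $a\ne b$, the inner product is an average of $n$ independent uniform signs. Such an average exceeds $t$ in absolute value with probability at most $2e^{-nt^2/2}$ \citep{hoeffding1963}. Hence some pair violates the bound with probability at most $m(m-1)e^{-n/200}<1$.
\end{proof}

Fix these vectors and define $\eps(a,b)$, for all $a,b\in[m]$, by
\begin{equation}\label{eq:gram}
\ip{v_a}{v_b}=\ind{a=b}+\eps(a,b).
\end{equation}
Then $|\eps(a,b)|\le1/10$. There is one MDP $\M_{a^*}$ for each $a^*\in[m]$. Its actions are $[m]$, its states are $[m]\cup\{f\}$, and it starts at $s_1=1$. We call the states in $[m]$ \emph{live}.

\paragraph{Features.} For live $s$, set
\[
\phi(s,a)=\left(\eps(s,a)-\tfrac12,\ \tfrac12v_a\right),\qquad\theta^*=(1,v_{a^*}).
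\]

\paragraph{Rewards.} For live $s$, set
\[
R_h(s,a)=\eps(s,a)-\tfrac12+\tfrac12\ind{a=a^*}\quad(h<H),\qquad R_H(s,a)=\phi(s,a)^\top\theta^*.
\]

\paragraph{Transitions.} When $a$ is played at a live state, a fair coin sends the agent to state $a$ or to $f$.

\paragraph{The terminal state.} The state $f$ is absorbing. It has $R_h(f,a)=-\ind{a\ne1}$ at every level, and $\phi(f,a)=(-\ind{a\ne1},\mathbf 0)$. The penalty serves only to make the optimal action unique.

\medskip
The features and the transitions are the same throughout the family, so they reveal nothing about $a^*$.

\begin{lemma}[Realizability and gap]\label{lem:real}
In $\M_{a^*}$ we have $Q_h^*(s,a)=\phi(s,a)^\top\theta^*$ for all $h$, $s$ and $a$. At every state, the best action beats all others by at least $1/4$.
\end{lemma}
\begin{proof}
At $f$ we have $V_h^*(f)=0$ and $Q_h^*(f,a)=-\ind{a\ne1}$, so both claims hold there. For live $s$, write
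\[
q(s,a)=\phi(s,a)^\top\theta^*=\eps(s,a)-\tfrac12+\tfrac12\ip{v_a}{v_{a^*}}.
\]
Then
\[
q(s,a^*)=\eps(s,a^*)\ge-\tfrac1{10},\qquad q(s,a)\le\tfrac1{10}-\tfrac12+\tfrac1{20}=-\tfrac1{10}-\tfrac14\quad(a\ne a^*).
\]
So $q$ has the required gap, and $\max_a q(s,a)=\eps(s,a^*)$.

On live states, $Q_H^*=q$ by definition. If $Q_{h+1}^*=q$, then $V_{h+1}^*(a)=\eps(a,a^*)$ for all $a\in[m]$, and \eqref{eq:gram} gives
\[
Q_h^*(s,a)=R_h(s,a)+\tfrac12V_{h+1}^*(a)=\eps(s,a)-\tfrac12+\tfrac12\big(\ind{a=a^*}+\eps(a,a^*)\big)=q(s,a).
\]
Backward induction on $h$ completes the proof.
\end{proof}

\subsection{The counting argument}

\begin{lemma}\label{lem:count}
For every algorithm and every integer $K\ge1$, there is an $a^*\in[m]$ such that the algorithm succeeds on $\M_{a^*}$ within $K$ episodes with probability at most
\[
\frac{2K+1}{m}+\frac{K}{2^{H-1}}.
\]
\end{lemma}
\begin{proof}
By cutting the algorithm off, we may assume that it returns some policy after at most $K$ episodes, whatever it observes. Draw its seed and the coins of all $K$ episodes in advance, and call the outcome $\omega$. Independently, draw $a^*$ uniformly from $[m]$.

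The coins alone decide which steps are live, and step $h$ of an episode is live with probability $2^{1-h}$. Hence the total number $L$ of live steps satisfies $\E L\le2K$. The event $B$ that some episode is live at step $H$ has probability at most $K2^{1-H}$.

Fix $\omega\notin B$. Consider the \emph{blank run}, in which the algorithm is executed with $\omega$ but receives the reward $\eps(s,a)-\frac12$ at every live step, and the usual reward at $f$. This run does not involve $a^*$. Let $\pi$ be its output. Let $T$ consist of the actions it plays at live steps, together with the action $a$, if there is one, with $\pi_1(a\mid s_1)>\frac12$. Then $T$ is determined by $\omega$, and $|T|\le L+1$.

Suppose that $a^*\notin T$. The blank run is never live at level $H$ and never plays $a^*$ at a live state, so each of its rewards equals the one that $\M_{a^*}$ would give. By induction on the steps, the run on $\M_{a^*}$ with the same $\omega$ coincides with the blank run and also returns $\pi$. Since $Q_1^\pi\le Q_1^*$, the gap in Lemma~\ref{lem:real} gives
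\[
V_1^*(s_1)-V_1^\pi(s_1)\ge\tfrac14\big(1-\pi_1(a^*\mid s_1)\big)\ge\tfrac18>0.05,
\]
so the algorithm fails.

Thus, given $\omega\notin B$, the algorithm succeeds with probability at most $(L+1)/m$. Its success probability over $\omega$ and $a^*$ together is therefore at most $(\E L+1)/m+\Pr[B]$, and some $a^*$ does no better than this average.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
By Lemma~\ref{lem:real}, every $\M_{a^*}$ satisfies both assumptions. Let $t=\min\{d,H\}\ge6000$ and $K=\lfloor2^{t/400}\rfloor$. Since $2K+1\le3K$ and $m\ge\frac12e^{(t-1)/400}$, the bound in Lemma~\ref{lem:count} is at most
\[
7\,(2/e)^{t/400}+2^{1-399t/400}\le7\,(2/e)^{15}+2^{-5984}<0.1.\qedhere
\]
\end{proof}

\section{Discussion}\label{sec:discussion}

\paragraph{Separation with known dynamics.}
\citet{wang2021} deduced from their theorem that a generative model is exponentially more powerful than online access. Our family displays this directly. Choose at most $d-1$ actions whose vectors form a basis of $\mathrm{span}\{v_1,\dots,v_m\}$. One query to $R_H(1,a)$ reveals $\ip{v_a}{v_{a^*}}$, so at most $d-1$ queries determine $a^*$. The online agent knows the dynamics and knows which rewards it would like to see, but it cannot raise its chance of reaching them above $2^{1-H}$.

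\paragraph{Tightness for this family.}
Both terms of Lemma~\ref{lem:count} correspond to algorithms. Trying every action at the first step finds $a^*$ within $m$ episodes. Waiting to be live at level $H$, once for each basis action, finds it within $(d-1)2^{H-1}$ episodes in expectation. The analysis of this family is therefore tight up to a factor $O(d)$.

\paragraph{Further questions.}
Like the original construction, ours has exponentially many actions. It would be interesting to know whether additive switching payments can also simplify the few-actions lower bound of \citet{weisz2022}, or give a short proof of a constant-gap version of it in the online setting.

\end{document}
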